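# Optimal Ridge Regression Dominates Every ℓ₂-Penalized Loss on Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canatar and Chung reported, from a replica calculation, that optimally tuned ridge regression always generalizes better than optimally tuned support vector regression. We prove that no other loss escapes this comparison. We consider centered, jointly Gaussian features and labels, and readouts that minimize an arbitrary function of the residual vector plus a squared-norm penalty. The loss need not be convex, continuous or additive over samples. At every sample size and dimension, and conditionally on the Gram matrix of the data, such a readout has the same mean as a mixture of ridge solutions with real, possibly negative, parameters, and at least the same covariance. We then determine the smallest error on this real ridge path. It follows that the replica curve of optimal ridge regression bounds the expected generalization error of every loss from below, and that ridge regression with one deterministic real parameter attains it with high probability. These two statements hold up to factors $1+O(P^{-1/150})$ in the error and in the number $P$ of samples, uniformly over dimension, covariance, target and noise level.

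## I. Introduction

A linear readout is a standard probe of how precisely a neural representation encodes a continuous variable. The measured precision depends on the representation and also on the loss used to train the readout. To attribute it to the geometry of the representation, one has to know how much a better loss could gain.

Canatar and Chung [1] computed the learning curves of $\varepsilon$-insensitive support vector regression ($\varepsilon$-SVR) for Gaussian representations with arbitrary covariance. They found that the best tube size never beats the best ridge parameter. Their calculation takes the thermodynamic limit and assumes replica symmetry. For non-convex losses, such as the number of samples outside the tube, that assumption can fail, and there is then no comparable formula to optimize.

In this work, we compare ridge regression with all losses at once, without computing their learning curves. The argument starts from an exact identity, produced by rotations that mix the training samples and preserve the set of attainable residuals. It ties the first two moments of any $\ell_2$-penalized readout to the ridge path.

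Two conventions apply throughout. The features and the label are jointly Gaussian. The ridge parameter ranges over the real line; it is known that its optimal value can be negative [2, 3].

In Sec. II, we describe earlier results.

In Sec. III, we state the exact reduction to the ridge path and find the smallest error on that path.

In Sec. IV, we deduce the comparison between optimal ridge regression and an arbitrary loss.

In Sec. V, we apply it to the thermodynamic limit and to power-law spectra. The remaining proofs are in the appendices.

## II. Background

Two bodies of work are relevant.

The first asks which loss is best in high dimensions. Bean, Bickel, El Karoui and Yu [4], Advani and Ganguli [5], and Taheri, Pedarsani and Thrampoulidis [6] optimized asymptotic risk formulas over convex losses. The square loss is the answer for Gaussian noise. Rigorous formulas are available for SVR with isotropic features [7], for convex losses with general covariance [8], and for non-convex losses under a stability condition [9]. These comparisons require a formula for the competing estimator, which our argument does not.

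The second concerns ridge regression itself. Its risk is known in proportional and dimension-free regimes [3, 10, 11], and Cheng [12] treats general spectral filters, including negative ridge. Averaging least squares over subsamples is asymptotically equivalent to adding a ridge [13, 14]. Theorem 1 can be viewed as a finite-size relative of that equivalence, valid for every loss.

Ridge regression is Bayes optimal for an isotropic Gaussian teacher. For a fixed teacher it need not be optimal among all estimators, and principal component regression can be much better [15]. Our lower bound is therefore a property of the $\ell_2$ penalty and cannot follow from an information-theoretic bound.

Several tools are classical. Conditioning on the Gram matrix is the Rao–Blackwell device. The diagonalization in Appendix A follows the Hilbert-space proof of Loewner's theorem [16]. Appendices B–D use Gaussian integration by parts for resolvents [17] and Gordon's inequalities [18, 19]. Lemma 2 adapts the usual way of bounding eigenvectors by the imaginary part of a resolvent.

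## III. Theoretical Framework

Let $(\psi,y)\in\mathbb R^N\times\mathbb R$ be centered and jointly Gaussian, with $\Sigma=\mathbb E\psi\psi^\top\succ0$ and $\mathbb Ey^2>0$. We call such a law a *model*. Write $y=w_*\cdot\psi+\sqrt{E_\infty}\,z$, where $z$ is standard normal and independent of $\psi$. As in [1], the generalization error includes the irreducible part:
$$E_g(w)=E_\infty+(w-w_*)^\top\Sigma(w-w_*).$$
From now on $X\in\mathbb R^{P\times N}$ and $\mathbf y\in\mathbb R^P$ collect $P$ independent samples. Let $\mathcal A=\{\mathbf y-Xw:w\in\mathbb R^N\}$ be the set of attainable residuals.

An *$\ell_2$-penalized readout* is a measurable choice of
$$\hat w\in\operatorname*{argmin}_{w}\;L(\mathbf y-Xw,\mathcal A)+|w|^2,\tag{1}$$
where $L$ takes values in $(-\infty,\infty]$. We assume that the minimum is almost surely attained and finite, and that it is measurable. The function $L$ may be chosen with full knowledge of the model. It may depend on the training set only through its two arguments.

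This class contains $\varepsilon$-SVR of every order, including the counting loss. It also contains the Huber and Tukey losses, least trimmed squares and least median of squares. The argument $\mathcal A$ covers ridgeless limits: take $L=0$ on the minimizers of the training error over $\mathcal A$, and $L=\infty$ elsewhere. In particular, the ridgeless SVR of [1] is included on both sides of its capacity.

### A. Exact Reduction to the Ridge Path

The *ridge path* consists of $w_\infty=0$ and the vectors
$$w_\lambda=(X^\top X+\lambda)^{-1}X^\top\mathbf y .$$
The inverse is taken on the row space of $X$, and $\lambda$ is any real number for which it exists. Infima over $\lambda$ refer to this whole path. The path is a function of the Gram matrix $\mathcal G=[X,\mathbf y]^\top[X,\mathbf y]$.

**Theorem 1.** *Fix any model, any $P$ and any $\ell_2$-penalized readout. For almost every $\mathcal G$ with $\mathbb E[|\hat w|^2\mid\mathcal G]<\infty$, there are points $w_{\lambda_k}$ of the ridge path, at most $\min(N,P)+1$ in number, and probabilities $p_k$ such that*
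$$\mathbb E[\hat w\mid\mathcal G]=\sum_kp_kw_{\lambda_k},\qquad \mathbb E[\hat w\hat w^\top\mid\mathcal G]\succeq\sum_kp_kw_{\lambda_k}w_{\lambda_k}^\top.\tag{2}$$
*They depend only on $\mathcal G$ and the readout rule. With or without the moment assumption, almost surely*
$$\mathbb E[E_g(\hat w)\mid\mathcal G]\ \ge\ \inf_\lambda E_g(w_\lambda).\tag{3}$$

### B. The Best Point of the Ridge Path

The numbers $-\lambda_k$ may lie between eigenvalues of $X^\top X$, and the best $\lambda$ in (3) depends on the data. We must therefore control the entire path, including the neighborhoods of its poles.

Let $s_1\ge\dots\ge s_N$ be the eigenvalues of $\Sigma$, and put $c=\Sigma^{1/2}w_*$ in its eigenbasis. For an effective regularization $\kappa>0$, define
$$a_j(\kappa)=\frac{s_j}{s_j+\kappa},\qquad b_j(\kappa)=(1-a_j(\kappa))\,c_j,$$
$$\mathcal E(\kappa,P)=\frac{E_\infty+|b(\kappa)|^2}{1-|a(\kappa)|^2/P},\qquad \mathcal E^*(P)=\inf_{\kappa:\,|a(\kappa)|^2<P}\mathcal E(\kappa,P).$$
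Up to normalization, $\mathcal E$ is the formula of [1] at $\varepsilon=0$. Thus $\mathcal E^*$ is the replica curve of optimal ridge regression, with no restriction on the sign of the ridge. It is defined and non-increasing for real $P>0$.

**Theorem 2.** *There is an absolute constant $C$ such that the following hold for every model and every $P$.*

*(i) With probability at least $1-C/P$,*
$$\inf_\lambda E_g(w_\lambda)\ge(1-CP^{-1/30})\;\mathcal E^*\big((1+CP^{-1/30})P\big).$$

*(ii) If $|a(\kappa)|^2<(1-P^{-1/150})P$ and $\lambda=\kappa\big(P-\sum_ja_j(\kappa)\big)$, then with probability at least $1-CP^{-1/2}$,*
$$E_g(w_\lambda)\le(1+CP^{-1/150})\,\mathcal E(\kappa,P).$$

Part (ii) is close to the results of [11, 12]. We prove it in order to have a version with no further assumption on the spectrum or on the sign of $\lambda$.

## IV. Optimal Ridge Regression vs. Arbitrary Losses

Let $E^{\rm all}(P)$ be the infimum of $\mathbb EE_g(\hat w)$ over all $\ell_2$-penalized readouts trained on $P$ samples.

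**Theorem 3.** *Put $\delta_P=CP^{-1/150}$, with $C$ a suitable absolute constant. For every model and every $P$,*
$$E^{\rm all}(P)\ge(1-\delta_P)\,\mathcal E^*\big((1+\delta_P)P\big).\tag{4}$$
*Moreover, there is a deterministic real $\lambda$ such that ridge regression on $\lceil(1+\delta_P)P\rceil$ samples satisfies*
$$E_g(w_\lambda)\le(1+\delta_P)\,E^{\rm all}(P)\tag{5}$$
*with probability at least $1-\delta_P$. One can take $\lambda\ge0$ if $P\ge N$.*

*Proof.* We may assume that $P$ is large. By (3) and Theorem 2(i),
$$E^{\rm all}(P)\ge(1-C'P^{-1/30})\,\mathcal E^*(P'),\qquad P'=(1+C'P^{-1/30})P,$$
for an absolute $C'$. This gives (4).

Let $P_1=\lceil(1+\delta_P)P\rceil$. If $\mathcal E^*(P')=0$, then $E_\infty=0$ and $N\le P'\le P_1$, so $\lambda=0$ gives zero error. Otherwise choose $\kappa$ with $|a(\kappa)|^2<P'$ and $\mathcal E(\kappa,P')\le(1+1/P)\mathcal E^*(P')$. For large enough $C$ we have $P'\le(1-P_1^{-1/150})P_1$. Theorem 2(ii) at sample size $P_1$ now gives (5), because $\mathcal E(\kappa,P_1)\le\mathcal E(\kappa,P')$. The last claim follows from $\sum_j a_j<N$. ∎

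## V. Applications

The change in sample size can be dropped whenever the learning curve has no abrupt step.

**Corollary.** *Consider a sequence of models with $P\to\infty$. Assume either that $\mathbb Ey^2/E_\infty$ is bounded, or that $s_j=j^{-\beta}$ for a fixed $\beta>1/2$ and $N\ge2P$. Then*
$$E^{\rm all}(P)\ge(1-o(1))\,\mathcal E^*(P).$$
*Ridge regression on $P$ samples, with a deterministic real parameter, has error at most $(1+o(1))\mathcal E^*(P)$ with probability tending to one.*

*Proof.* By (4) and Theorem 2(ii), it suffices to show that $\mathcal E^*(P_1)\le(1+o(1))\mathcal E^*(P_2)$ whenever $P_1\le P_2$ are both $(1+o(1))P$. Take $\kappa$ nearly optimal for $P_2$.

In the first case, $\mathcal E^*\le\mathbb Ey^2$ keeps $1-|a|^2/P_2$ bounded away from zero. The same $\kappa$ then works for $P_1$.

In the second case, comparing sums with integrals gives $\sum_j a_j^2(1-a_j)\ge|a|^2/C_\beta$ whenever $|a|^2\le3P/2$. Multiplying $\kappa$ by a suitable factor $1+o(1)$ therefore reduces $|a|^2$ by at least the factor $P_1/P_2$. It increases $|b|^2$ by at most a factor $1+o(1)$. ∎

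The first case contains the thermodynamic limit of [1] with $E_\infty>0$, for any spectrum. The second allows any target, including noiseless ones. In that case no loss improves on either the exponent or the leading constant of the optimal ridge scaling law for $E_g$.

## VI. Discussion

For Gaussian data, the spectrum and the alignment of the target set a floor on the error of every $\ell_2$-penalized readout, and ridge regression reaches that floor. The comparison observed in [1] thus extends to all losses of the residuals, whether or not replica symmetry is broken.

The results have limits. Gaussian noise is essential, since other losses can win under other noise laws [4, 7]. When $P<N$, the comparison may use a negative ridge, and we do not claim that a nonnegative one always suffices. Losses selected by cross-validation fall outside (1). Finally, the errors in Theorems 2 and 3 are relative to $E_g$, which includes $E_\infty$, and the exponents are not optimized. When $E_g-E_\infty$ is smaller than those errors, only the exact Theorem 1 is informative.

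## Appendix A: Reduction to the Ridge Path

We prove Theorem 1. All expectations in this appendix are conditional on $\mathcal G$. If $\mathbb E|\hat w|^2=\infty$, then (3) is trivial because $\Sigma\succ0$. We assume that this moment is finite.

### 1. Rotating the Samples

**Lemma 1.** *Let $q=X^\top(\mathbf y-X\hat w)$. The matrix $\mathbb E[q\hat w^\top]$ is symmetric.*

*Proof.* The law of the data is invariant under left multiplication by orthogonal matrices. Given $\mathcal G$, we can therefore write
$$X=O\begin{pmatrix}\Delta V^\top\\0\end{pmatrix},\qquad \mathbf y=O\begin{pmatrix}u\\u_\perp\end{pmatrix},$$
where $O$ is Haar distributed on $O(P)$ and everything else is fixed. Here $n=\min(N,P)$, the matrix $\Delta$ is $n\times n$, diagonal and positive, and $V$ has orthonormal columns. This conditional law does not depend on the model.

The residual of $w$ is $O(e,u_\perp)$, where $e=u-\Delta V^\top w$. A minimizer lies in the row space of $X$, so $\hat w=V\Delta^{-1}(u-\hat e)$, and the minimum in (1) equals
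$$F(O)=\min_{e\in\mathbb R^n}\;L\big(O(e,u_\perp),\mathcal A\big)+|\Delta^{-1}(u-e)|^2,\qquad\mathcal A=O(\mathbb R^n\times\{u_\perp\}).$$

Fix $U\in O(n)$ and put $O'=O(U^\top\oplus I)$. Then $O'$ is Haar distributed and gives the same set $\mathcal A$. The candidate $e=U\hat e$ for $O'$ has the same residual as $\hat e$ has for $O$. Hence
$$F(O')\le F(O)+Z_U,\qquad Z_U=|\Delta^{-1}(u-U\hat e)|^2-|\Delta^{-1}(u-\hat e)|^2.$$
Let $\chi_K$ denote clipping to $[-K,K]$. Since $F(O')$ and $F(O)$ have the same law,
$$0\le\mathbb E[\chi_K(F(O)+Z_U)-\chi_K(F(O))].$$
The variable $Z_U$ is integrable, so dominated convergence gives $\mathbb EZ_U\ge0$.

Equality holds at $U=I$. Differentiating along $U=\exp(t\Omega)$ gives $\mathbb E[(u-\hat e)^\top\Delta^{-2}\Omega\hat e]=0$ for every antisymmetric $\Omega$. Thus $\mathbb E[\hat e(u-\hat e)^\top\Delta^{-2}]$ is symmetric. Multiply by $V\Delta$ on the left and by $\Delta V^\top$ on the right, and use $q=V\Delta\hat e$. ∎

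### 2. Extracting the Ridge Parameters

Let $\mathcal V\subset L^2$ be the span of the coordinates of $\hat w$. Its dimension is at most $n$. Define a bilinear form on $\mathcal V$ by
$$\mathcal T(x\cdot\hat w,\;x'\cdot\hat w)=x^\top\mathbb E[q\hat w^\top]x'.$$
The right side depends on $x'$ only through the random variable $x'\cdot\hat w$. By Lemma 1 the same is true of $x$. Thus $\mathcal T$ is well defined and symmetric.

Choose an orthonormal eigenbasis $\phi_k$ of $\mathcal T$, with real eigenvalues $\lambda_k$. Put $z_k=\mathbb E[\hat w\phi_k]$ and $t_k=\mathbb E\phi_k$. Testing the eigenvalue equation on the coordinates of $\hat w$ gives $\mathbb E[q\phi_k]=\lambda_kz_k$. Since $X^\top X$ and $X^\top \mathbf y$ are fixed by $\mathcal G$, this reads
$$(X^\top X+\lambda_k)z_k=t_kX^\top\mathbf y.\tag{6}$$

Almost surely every coordinate of $u$ is nonzero. This is clear if $E_\infty>0$. Otherwise $u=\Delta V^\top w_*$ with $w_*\ne0$, and the claim holds because the law of $X$ is equivalent to that of a standard Gaussian matrix.

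Hence, if $t_k\ne0$, equation (6) shows that $\lambda_k$ is not a pole of the ridge path. As $z_k$ lies in the row space, it also shows that $z_k=t_kw_{\lambda_k}$. From $\hat w=\sum_kz_k\phi_k$ we obtain
$$\mathbb E\hat w=\sum_{t_k\ne0}t_k^2\,w_{\lambda_k},\qquad\mathbb E\hat w\hat w^\top=\sum_kz_kz_k^\top\succeq\sum_{t_k\ne0}t_k^2\,w_{\lambda_k}w_{\lambda_k}^\top.$$
Bessel's inequality gives $\sum_k t_k^2\le1$. Set $p_k=t_k^2$ and give the remaining mass to $w_\infty=0$. This proves (2). Inequality (3) follows because $E_g$ is a convex quadratic. ∎

## Appendix B: Self-Consistent Equations at Finite Size

In the remaining appendices, $C$ denotes an absolute constant that may change from line to line. We may assume that $P$ exceeds an absolute constant. Set
$$\delta=P^{-1/30},\qquad\eta_1=\delta^2,\qquad\eta_2=\delta^5.$$
We identify $a$ and $d=a(1-a)$ with diagonal matrices when they multiply. The symbols $|a|$ and $|d|$ always denote Euclidean norms of the vectors.

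### 1. Removing the Noise

It suffices to prove Theorem 2 when $E_\infty=0$. To see this, represent the noise by $K$ extra features, each with eigenvalue $s_0$ and with $c_j=\sqrt{E_\infty/K}$. This leaves the labels unchanged. As $s_0\to0$, the ridge error of the enlarged model converges to the original one whenever $XX^\top+\lambda$ is invertible.

For part (i), the original infimum over $\lambda$ is therefore at least the upper limit of the enlarged infima. The constraint $|a|^2<P'$ forces $a_j^2\le P'/K$ on the extra features. The enlarged curve is thus at least $(1-\sqrt{P'/K})^2\mathcal E^*(P')$. Take $K\ge P'/\delta^2$ and apply Fatou's lemma to the failure events.

For part (ii), take $K=1$ and keep $\kappa$ fixed. Both $\mathcal E(\kappa,P)$ and the prescribed $\lambda$ converge as $s_0\to0$. The limiting matrix $XX^\top+\lambda$ is almost surely invertible, since $\lambda$ is deterministic and $\lambda=0$ forces $N>P$. Fatou's lemma applies again.

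From now on $E_\infty=0$. Write $X=G\Sigma^{1/2}$ and $\mathbf y=Gc$, with $G$ standard Gaussian. Put $A=G/\sqrt P$ and $\tau=P^{-1}\sum_ja_j$.

### 2. Gaussian Estimates

Besides the Gaussian Poincaré and concentration inequalities, we use three standard facts.

**(G1)** [18] Let $W$ be a fixed matrix with $N$ rows and $\|W\|\le1$. With probability at least $1-2e^{-Pr^2/2}$, all unit vectors $\rho$ satisfy
$$\sqrt{(\|W\|_F^2-1)_+/P}-1-r\le|W^\top A^\top\rho|\le\|W\|_F/\sqrt P+1+r.$$
With the same probability, a fixed set $I$ of at most $P$ columns of $A$ has least singular value at least $1-\sqrt{|I|/P}-r$.

**(G2)** Fix $\kappa$ with $|a|^2\le2P$. Then $\|AaA^\top-\tau I\|\le C$ and $|Ab|\le2|b|$ with probability at least $1-Ce^{-P/C}$. This follows from Bernstein's inequality and a net of the unit sphere.

**(G3)** [19] For compact ranges of $\rho$ and $v$, continuous $\Psi$, and independent standard Gaussian vectors $g,g'$,
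$$\Pr\Big(\min_\rho\max_v\,[\rho^\top Gv+\Psi]<r\Big)\le2\Pr\Big(\min_\rho\max_v\,[\,|\rho|\,g\cdot v+|v|\,g'\cdot\rho+\Psi]\le r\Big).$$

### 3. A Real and a Complex Linear System

Suppose that $XX^\top+\lambda$ is invertible. For *any* $\kappa>0$, set
$$\xi_0=c-\Sigma^{1/2}w_\lambda,\quad\rho_0=\kappa\sqrt P\,(XX^\top+\lambda)^{-1}\mathbf y,\quad D=\kappa\Sigma^{-1},\quad\ell=\frac\lambda{\kappa P}.$$
Then $E_g(w_\lambda)=|\xi_0|^2$, and $x_0=(\xi_0,\rho_0)$ solves
$$Hx_0=h,\qquad H=\begin{pmatrix}D&A^\top\\A&-\ell I\end{pmatrix},\qquad h=\begin{pmatrix}Dc\\0\end{pmatrix}.$$
Put $t=\ell+\tau$. Since $a=(D+1)^{-1}$, the two rows of this system give
$$(1-a)\xi_0=b-aA^\top\rho_0,\tag{7}$$
$$t\rho_0=Aa\xi_0+Ab-(AaA^\top-\tau I)\rho_0.\tag{8}$$

For arbitrary $\kappa>0$ and $t\in\mathbb R$, define $H$ with $\ell=t-\tau$, and let
$$\Gamma=\eta_1I_N\oplus\eta_2I_P,\quad R=(H+i\Gamma)^{-1},\quad x=(\xi,\rho)=Rh,\quad Q(\kappa,t)=x^*\Gamma x.$$
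The matrix $R$ is complex symmetric, with $\|R\|\le1/\eta_2$ and $\operatorname{Im}R\preceq0$. Also $Q=-\operatorname{Im}h^\top x>0$.

**Lemma 2.** *If $x_0$ is real and $Hx_0=h$, then $Q\le\eta_1|\xi_0|^2+\eta_2|\rho_0|^2$.*

*Proof.* We have $h^\top x=x_0^\top Hx=x_0^\top(h-i\Gamma x)$. Thus $Q=\operatorname{Re}x_0^\top\Gamma x\le(x_0^\top\Gamma x_0)^{1/2}Q^{1/2}$. ∎

### 4. Averaging the Complex System

Let $R_{11},R_{12},R_{21},R_{22}$ be the blocks of $R$. Put $m_k=P^{-1}\operatorname{Tr}R_{kk}$ for $k=1,2$, and define the deterministic quantities
$$m=\mathbb Em_2,\quad\omega=i\eta_1-m,\quad Y=\operatorname{Im}\omega\ge\eta_1,\quad T=(D+\omega)^{-1},$$
$$S=\|T\|_F^2/P,\qquad\nu=\operatorname{Tr}(aT)/P,\qquad B=|DTc|^2.$$

**Lemma 3.** *For every $\kappa>0$ and $t\in\mathbb R$,*
$$(1-\delta)YB\le\mathbb EQ\le YB/(1-\delta),\tag{9}$$
$$\big|\,m\,(t-i\eta_2+(1-\omega)\nu)+1\big|\le\delta^3,\tag{10}$$
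$$\big|\,|m|^2(\eta_2+YS)-(Y-\eta_1)\big|\le\delta\eta_1,\tag{11}$$
$$\Pr\big(|\log(Q/\mathbb EQ)|>2\delta\big)\le2\exp(-P^{7/10}/2).\tag{12}$$

*Proof.* Let $j$ index features and $\mu$ index samples. Then $\partial R/\partial A_{\mu j}=-R(e_je_\mu^\top+e_\mu e_j^\top)R$. For a fixed diagonal $W$, the gradient of $P^{-1}\operatorname{Tr}(WR)$ is $-2(RWR)_{21}/P$, which has rank at most $P$. The Poincaré inequality gives
$$\operatorname{Var}\big(P^{-1}\operatorname{Tr}(WR)\big)\le4\|W\|^2\eta_2^{-4}P^{-2}.\tag{13}$$
This bound does not involve $N$.

Integration by parts in $(D+i\eta_1)\xi+A^\top\rho=Dc$ yields
$$(D+\omega)\mathbb E\xi=Dc+v,\qquad v=P^{-1}\mathbb E[R_{12}\rho]+\mathbb E[(m_2-m)\xi].$$
By (13) and $|x|^2\le Q/\eta_2$,
$$|v|\le3\eta_2^{-5/2}P^{-1}\sqrt{\mathbb EQ}\le\delta\sqrt{Y\,\mathbb EQ}.$$
Since $\mathbb EQ=-\operatorname{Im}c^\top D\,\mathbb E\xi$, we get $|\mathbb EQ-YB|\le\delta\sqrt{YB\,\mathbb EQ}$. This implies (9).

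Integration by parts in the diagonal blocks of $(H+i\Gamma)R=I$ yields
$$(D+\omega)\mathbb ER_{11}=I+P^{-1}\mathbb E[R_{12}R_{21}]+\mathbb E[(m_2-m)R_{11}],$$
$$(-\ell+i\eta_2)m-\mathbb E[m_1m_2]=1+P^{-2}\,\mathbb E\operatorname{Tr}(R_{21}R_{12}).$$
Multiply the first equation by $T$ and take $P^{-1}\operatorname{Tr}$. The product $R_{12}R_{21}$ has rank at most $P$, and (13) bounds the covariance term. Hence $|\mathbb Em_1-\operatorname{Tr}T/P|\le C\eta_2^{-3}/P$. The second equation becomes
$$m(-\ell+i\eta_2-\operatorname{Tr}T/P)=1+e,\qquad(1+|m|)|e|\le C\eta_2^{-5}/P\le\delta^3.$$
The identity $\operatorname{Tr}T/P=\tau+(1-\omega)\nu$ gives (10). Multiplying by $\bar m$ and taking imaginary parts gives (11).

Finally, $\|\nabla_AQ\|_F\le2|\xi||\rho|\le Q/\sqrt{\eta_1\eta_2}$. So $\log Q$ is a Lipschitz function of $G$, with squared constant $(P\eta_1\eta_2)^{-1}=\delta^{23}$. Gaussian concentration gives $0\le\log\mathbb EQ-\mathbb E\log Q\le\delta^{23}/2$, and then (12). ∎

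## Appendix C: Lower Bound Along the Whole Path

We prove Theorem 2(i).

### 1. Bounded Parameters

Suppose that $|a(\kappa)|^2\le(1+\delta)P$ and $|t|\le C_0$, where the absolute constant $C_0$ is fixed in part 3. Put $\theta=(1-\delta)\eta_1/Y$. By (11) and the Cauchy–Schwarz inequality,
$$|m|^2S\le1-\theta,\qquad|\nu|^2\le(1+\delta)S.$$

We claim that $\eta_1\le C\delta|\omega|$. This is immediate if $|\omega|>\delta$. Otherwise $|m|\le2\delta$, and (10) gives
$$1-\delta^3\le2\delta(C_0+1)+(1+\delta)^{3/2}\sqrt{1-\theta}.$$
Then $\theta\le C\delta$, and the claim follows from $Y\le|\omega|$.

Consequently $|m|^2\ge|\omega|^2/(1+C_1\delta)$ for an absolute $C_1\ge1$. Set $P'=(1+C_1\delta)P$ and $\kappa_*=\kappa/|\omega|$. The inequality $|D_{jj}+\omega|\le D_{jj}+|\omega|$ gives
$$B\ge|b(\kappa_*)|^2,\qquad|\omega|^2S\ge|a(\kappa_*)|^2/P.$$
Thus $0<\theta\le1-|a(\kappa_*)|^2/P'$. By (9),
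$$\mathbb EQ\ge(1-\delta)^2\eta_1B/\theta\ge(1-\delta)^2\eta_1\,\mathcal E^*(P').\tag{14}$$

If $\mathcal E^*(P')=0$, there is nothing to prove. Otherwise $N>P'$, and we rescale $c$ so that $\mathcal E^*(P')=1$. Define $\kappa_0$ by $|a(\kappa_0)|^2=(1+\delta)P$, and put
$$M=4/\delta,\qquad\mathcal K=\{\kappa\ge\kappa_0:|b(\kappa)|\le4M\}.$$
The set $\mathcal K$ is an interval, possibly empty or unbounded.

### 2. Uniformity in the Parameters

We show that, with probability at least $1-C/P$, all $\kappa\in\mathcal K$ and $|t|\le C_0$ satisfy
$$|Ab|\le9M,\qquad\|AaA^\top-\tau I\|\le C,\qquad Q(\kappa,t)\ge(1-C\delta)\eta_1.\tag{15}$$
The constant in the second bound does not depend on $C_0$.

A dot denotes the derivative in $\log\kappa$ at fixed $t$. We have $\dot a=-d$, $\dot b=dc$ and $\dot\ell=\operatorname{Tr}d/P$. Define
$$J=|dc|+|Adc|+|d|+\|Ad\|_F+\|AdA^\top-(\operatorname{Tr}d/P)I\|_F.$$
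Computing second moments gives $(\mathbb EJ^2)^{1/2}\le4(|d|+|dc|)$. The derivatives of $Ab$ and of $AaA^\top-\tau I$ have norm at most $J$.

To differentiate $Q$, write $Q=\operatorname{Im}f$ with $f=c^\top Dc-h^\top Rh$. Then $\partial_tf=-\rho^\top\rho$, and
$$\dot f=(c-\xi)^\top D(c-\xi)-(\operatorname{Tr}d/P)\,\rho^\top\rho.$$
The first row of the complex system says that $c-\xi=av$, where $v=c+(i\eta_1-1)\xi+A^\top\rho$. The first term of $\dot f$ is therefore $v^\top dv$. Expand it, and note that $c^\top dc$ is real. This gives $|\dot Q|\le CJ(|x|+|x|^2)$, and hence
$$|\partial_{\log\kappa}\log(1+Q)|\le CJ/\eta_2,\qquad|\partial_t\log(1+Q)|\le1/\eta_2.\tag{16}$$

Next we bound the length of the curve $\kappa\mapsto(a,b)$:
$$\int_{\mathcal K}(|d|+|dc|)\,\frac{\mathrm d\kappa}\kappa\le CMP\le CP^2.\tag{17}$$
Each coordinate $j\le8P$ contributes at most $1+4M$, since $a_j$ and $b_j$ are monotone. For $j>8P$ we have $a_j(\kappa_0)\le1/2$, so $a_j(\kappa)\le a_j(\kappa_0)\sqrt{\kappa_0/\kappa}$. Using $d_j\le a_j$ and $d_jc_j=a_jb_j$, these coordinates together contribute at most $2\sqrt{2P}+4M$. This proves (17).

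Divide $\mathcal K$ into at most $CP^7$ intervals, each contributing at most $P^{-5}$ to (17). By Minkowski's and Markov's inequalities, $\int J\,\mathrm d\kappa/\kappa$ exceeds $1/P$ on a given interval with probability at most $16P^{-8}$. With probability at least $1-C/P$, this happens on none of them.

Take the left endpoints of these intervals, together with a grid of spacing $1/P$ in $t$. At all these points, (G2), (12) and (14) give $|Ab|\le 8M$ and the other two bounds of (15), outside an event of probability at most $C/P$. Moving to any other point changes $Ab$ and $AaA^\top-\tau I$ by at most $1/P$. By (16), it changes $\log(1+Q)$ by at most $C/(P\eta_2)=C\delta^{25}$. This proves (15).

### 3. Every Good Solution Has Bounded Parameters

Let $\Pi$ be the projection orthogonal to $b(\kappa_0)$. By (G1), with probability at least $1-C/P$,
$$\|Aa(\kappa_0)\|\le3,\qquad|\Pi a(\kappa_0)A^\top\rho|\ge\tfrac\delta4|\rho|\quad\text{for all real }\rho.$$
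By monotonicity, the first bound extends to all $\kappa\ge\kappa_0$. Assume these bounds and (15).

Suppose that a finite $\lambda\ne0$ on the path has $|\xi_0|<1$. Apply $\Pi$ to (7) with $\kappa=\kappa_0$. This gives $|\rho_0|\le M$. Since $\rho_0$ is nonzero and proportional to $\kappa$, we can choose $\kappa\ge\kappa_0$ so that $|\rho_0|=M$.

For this $\kappa$, equation (7) gives $|b|\le1+3M$, so $\kappa\in\mathcal K$. Equation (8) gives $|t|M\le3+9M+CM$. Hence $|t|\le C_0$ for an absolute constant, which is our choice of $C_0$. Lemma 2 and (15) now yield
$$(1-C\delta)\eta_1\le Q(\kappa,t)\le\eta_1|\xi_0|^2+\eta_2M^2=\eta_1\big(|\xi_0|^2+16\delta\big).$$
Thus $E_g(w_\lambda)\ge1-C\delta$ for every finite nonzero $\lambda$ on the path. Continuity extends this to $\lambda=0$ and $\lambda=\infty$. ∎

## Appendix D: Attaining the Curve

We prove Theorem 2(ii). Put $\zeta=P^{-1/150}$, so that $\delta=\zeta^5$. We have $|a|^2<(1-\zeta)P$, and the prescribed $\lambda$ corresponds to $t=1$ and $\ell=1-\tau$.

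### 1. The Complex Solution

By (11), $|m|^2S\le1$, so $|m\nu|\le1-\zeta/2$. Let $\omega'=-m=\omega-i\eta_1$. Rearranging (10) gives
$$|(\omega'-1)(1-\omega'\nu)|\le\delta^3+\eta_2|\omega'|+\eta_1.$$
Hence $\omega'$ and $\omega$ are both $1+O(\zeta^3)$. It follows that $B=(1+O(\zeta^3))|b|^2$ and $|m|^2S=|a|^2/P+O(\zeta^3)$.

Equation (11) also gives $Y(1-|m|^2S)\le(1+C\delta)\eta_1$. By (9) and (12), with probability at least $1-C/P$,
$$Q/\eta_1\le(1+C\zeta)\,\mathcal E(\kappa,P).$$
The real solution satisfies $H(x_0-x)=i\Gamma x$, and $|\Gamma x|^2\le\eta_1Q$. Therefore
$$|\xi_0|\le\big(1+\eta_1\|H^{-1}\|\big)\sqrt{Q/\eta_1}.$$
Since $\eta_1=\zeta^{10}$, it remains to prove that $\|H^{-1}\|\le C\zeta^{-8}$ with probability at least $1-CP^{-1/2}$.

### 2. A Spectral Gap

Let $\gamma=\zeta^2/16$, $p=(D+\gamma)^{-1}$ and $r=1+\zeta/4$. The least eigenvalue of $ApA^\top$ is
$$\min_{|\rho|=1}\max_v\;\big[2\rho^\top Av-v^\top(D+\gamma)v\big].$$
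Apply (G3) with $v$ in a ball whose radius tends to infinity, and use $2|v||g'|/\sqrt P\le r|v|^2+|g'|^2/(rP)$. The auxiliary value is at least
$$P^{-1}g^\top(D+\gamma+r)^{-1}g-|g'|^2/(rP).$$
This variable has variance at most $4/P$. Its mean is at least
$$\tau-(\gamma+\zeta/4)(1-\zeta)-1/r\ge-\ell+2\gamma.$$
By Chebyshev's inequality, with probability at least $1-CP^{-1/2}$,
$$ApA^\top+\ell I\succeq\gamma I.\tag{18}$$

The set $I=\{j:a_j\ge1-\zeta/4\}$ has at most $(1-\zeta/2)P$ elements. By (G1), we may also assume that $\|Aa\|\le3$ and that the columns of $A$ indexed by $I$ have least singular value at least $\zeta/8$.

Let $(u,v)$ be a real unit vector, and suppose that $H(u,v)=(e_1,e_2)$ has norm $\epsilon\le1$. Then
$$u^\top Du+\ell|v|^2=u\cdot e_1-v\cdot e_2\le\epsilon.$$
We have $D\succeq DpD$, $Du=e_1-A^\top v$ and $\|Ap\|\le3/\gamma$. Hence $u^\top Du\ge v^\top ApA^\top v-6\epsilon/\gamma$, and (18) gives $|v|\le C\sqrt\epsilon/\zeta^2$.

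The two identities
$$(1-a)u=a(e_1-A^\top v),\qquad Aau=e_2-Aae_1+v+(AaA^\top-\tau I)v$$
show that $(1-a)u$ and $Aau$ also have norm at most $C\sqrt\epsilon/\zeta^2$. The first of these bounds gives $|u_{I^c}|\le C\sqrt\epsilon/\zeta^3$. The second, together with the singular value bound, gives $|u_I|\le C\sqrt\epsilon/\zeta^4$.

Since $(u,v)$ is a unit vector, $\epsilon\ge\zeta^8/C$. This is the required bound on $\|H^{-1}\|$. ∎
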